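# Nearly optimal visco-penalization in bounded memory for monotone operators given by convex representations

Claude

*Autonomous unpublished manuscript*

**Key words:** Approximating curve, Fitzpatrick function, memory, monotone operator, saddle function, splitting, Yosida approximation.

## Abstract

The visco-penalization curve of Combettes and Hirstoaga approximates a zero of a sum of maximal monotone operators without leaving the underlying Hilbert space. We compute its points at nearly optimal speed while storing a number of vectors that depends neither on the number of operators nor on the accuracy. One operator is arbitrary and is accessed through its resolvent. Each of the others is accessed through proximity operators of a convex function that represents it. For subdifferentials and for the saddle operators of convex–concave functions, this costs two resolvent evaluations; for a general operator it may be more demanding.

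For every integer $d\geq1$, our method stores $3d+3$ vectors and makes $\kappa^{1/2+1/(2d)}$ passes over the operators, up to logarithmic factors, where $1/\kappa$ is the product of the viscosity and penalization parameters. No linear-span method has an exponent below $1/2$, whatever its memory. If the sum has a zero, we obtain a strongly convergent method whose Kuhn–Tucker residual after $N$ passes is $O(N^{-d/(d+1)})$, up to logarithmic factors.

## 1 Problem statement

Let $A_1,\dots,A_m$ and $B$ be maximal monotone operators on a real Hilbert space $\mathcal H$, with $m$ large. We consider the problem

$$\text{find}\quad x\in\operatorname{zer}T,\quad\text{where}\quad T=\frac1m\sum_{i=1}^mA_i+B.\tag{1.1}$$

For $m=1$ and for $B=0$, Combettes and Hirstoaga [6] studied the perturbed inclusions

$$0\in\frac1m\sum_{i=1}^m{}^{\phi}A_ix+Bx+\varepsilon Vx+e,\tag{1.2}$$

where ${}^\phi A_i$ is a Yosida approximation, $V$ a viscosity operator, and $e$ an error. Under qualification conditions, they showed that, as $\varepsilon\to0$ and $(\phi+\|e\|)/\varepsilon\to0$, the solutions converge strongly to the point $x_0$ defined by

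$$0\in N_{\operatorname{zer}T}\,x_0+Vx_0.\tag{1.3}$$

Such curves are meant to underlie splitting algorithms. This one lives in $\mathcal H$: a single vector $x$ determines all $m$ multipliers ${}^\phi A_ix$. We ask how fast its points can be computed by an algorithm that likewise keeps only a fixed number of vectors of $\mathcal H$.

If $V$ is $1$-strongly monotone, then $\varepsilon(V-\mathrm{Id})$ can be absorbed into $B$. We therefore concentrate on

$$0\in\frac1m\sum_{i=1}^m{}^{\phi}A_ix+Bx+\varepsilon x,\qquad\text{and we set}\quad\kappa=\frac1{\varepsilon\phi}.\tag{1.4}$$

Up to logarithmic factors, the following is known.

- The forward–backward method solves (1.4) in $\kappa$ passes over the operators, with bounded memory.
- The Douglas–Rachford method in the product space needs $\sqrt\kappa$ passes [10], but it stores $m$ vectors.
- If all operators are subdifferentials, Nesterov's acceleration needs $\sqrt\kappa$ passes, with bounded memory [18, 25].

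For (1.1), the orders $\kappa$ and $\sqrt\kappa$ correspond to the rates $N^{-1/2}$ and $N^{-1}$. Momentum alone does not close this gap, even for saddle problems (Proposition 3.3(ii)). Moreover, Ryu [21] and Malitsky and Tam [15] proved that a fixed point iteration which evaluates each of $m$ resolvents once must carry at least $m-1$ vectors; see [2, 16, 26] for later work on such minimal lifting. We know of no earlier bounded-memory method with an exponent of $\kappa$ below $1$ for sums of general saddle operators.

We work under the following assumption.

**Assumption 1.1**

(i) $A_1,\dots,A_m$ and $B$ are maximal monotone operators from $\mathcal H$ to $2^{\mathcal H}$.

(ii) Each $A_i$ is given with a *representation*, that is, a function $f_i\in\Gamma_0(\mathcal H\times\mathcal H)$ such that $f_i(x,u)\geq\langle x\mid u\rangle$ everywhere, with equality on $\operatorname{gr}A_i$.

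Every maximal monotone operator has a representation, for instance its Fitzpatrick function [9]. The restriction lies in the mode of access. We use the resolvents of $B$ and, for $\mu>0$, the rescaled proximity operators

$$R_i^\mu(x,y)=\underset{(p,u)\in\mathcal H\times\mathcal H}{\operatorname{argmin}}\Big(f_i(x-\mu p,u)+\frac\mu2\|p\|^2+\frac\mu2\|u\|^2-\langle u\mid y\rangle\Big).\tag{1.5}$$

For subdifferentials, saddle operators, and bounded linear operators with a known adjoint, (1.5) reduces to two resolvent evaluations (Example 2.2).

Our main result, Theorem 3.2, solves (1.4) with $3d+3$ vectors in about $\kappa^{1/2+1/(2d)}$ passes, for any $d\geq1$. Nine vectors thus give $\kappa^{3/4}$, and every exponent above $1/2$ is reached in bounded memory. This is consistent with [15, 21], since each operator is called several times per pass.

The obstacle is that a proximal step in the product space produces multipliers which depend on the whole history of the iteration. We measure progress by a *convex* function of the variables and the multipliers. Minimizing it over the multipliers erases the history and loses no progress. This minimization is dual to a smooth convex problem in $\mathcal H$, so it can be accelerated. The proximal step itself is a better conditioned instance of (1.4), which we solve recursively.

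Several ingredients have precedents. Saddle representations of monotone operators are due to Krauss [13], and the sum of a representation and a quadratic appears in [23]. The contraction of a duality gap by best responses and averaging is modelled on [8, 19]. Multipliers are recomputed from a stored point in [11], and the recursion resembles recursive preconditioning [24].

Section 2 develops the merit function. Section 3 presents the method, lower bounds, and a randomized variant. Section 4 returns to (1.1) and (1.3).

### 1.1 Notation

Our notation for monotone operators and convex functions is that of [4, 6]. In particular, $J_A=(\mathrm{Id}+A)^{-1}$ and ${}^\mu A=(\mathrm{Id}-J_{\mu A})/\mu$. The operator ${}^\mu A$ is $\mu$-cocoercive, and $u={}^\mu Ax$ if and only if $u\in A(x-\mu u)$.

For $\boldsymbol u\in\mathcal H^m$, we set $\bar u=m^{-1}\sum_iu_i$ and $\|\boldsymbol u\|^2=m^{-1}\sum_i\|u_i\|^2$. On the Hilbert space $\mathcal K=\mathcal H\times\mathcal H^m$, the Kuhn–Tucker operator

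$$M(x,\boldsymbol u)=(Bx+\bar u)\times\prod_{i=1}^m\big(A_i^{-1}u_i-x\big)\tag{1.6}$$

is maximal monotone, being the sum of a maximal monotone operator and a bounded skew operator.

A *method with $s$ vectors* has $s$ registers, each holding an element of $\mathcal H$, and some integer counters. It may do three things:

- form linear combinations of registers, with coefficients that do not depend on the operators;
- apply a resolvent $J_{\gamma B}$ to a register;
- apply some $R_i^\mu$ to a pair of registers.

A *pass* is a stretch of the computation in which the indices $i=1,\dots,m$ are visited in order, and only the maps $(R_i^\mu)_{\mu>0}$ are called during the visit to $i$. The letter $C$ denotes absolute constants.

## 2 Preliminary results

In the first two statements we drop the index $i$. We write $k^\mu(x,y)$ for the minimal value in (1.5).

**Lemma 2.1** *Let $f$ represent a maximal monotone operator $A$, and let $\mu>0$. Then $R^\mu$ is well defined and the following hold.*

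(i) *$(p,u)=R^\mu(x,y)$ if and only if $(p,y-\mu u)\in\partial f(x-\mu p,u)$. The map $R^\mu$ is $\mu^{-1}$-Lipschitz continuous.*

(ii) *$k^\mu(x,\cdot)$ is concave and differentiable. Its gradient at $y$ is $-u$, where $(p,u)=R^\mu(x,y)$.*

(iii) *$k^\mu(x,x)=0$ and $R^\mu(x,x)=({}^\mu Ax,{}^\mu Ax)$.*

(iv) *For $s\in\mathcal H$, the operator $A(\cdot+s)$ has a representation whose map* (1.5) *is $(x,y)\mapsto R^\mu(x+s,y+s)$. For $\sigma>0$, the operator $\sigma A$ has one whose map is $\sigma R^{\sigma\mu}$.*

*Proof.* Set $g(x',w)=f(x',w/\mu)$. In the variables $x'=x-\mu p$ and $w=\mu u$, the objective in (1.5) is

$$g(x',w)+\frac1{2\mu}\big(\|x'-x\|^2+\|w-y\|^2\big)-\frac1{2\mu}\|y\|^2.$$

Hence $(x-\mu p,\mu u)=\operatorname{prox}_{\mu g}(x,y)$, which gives the characterization in (i). By firm nonexpansiveness, the map

$$(x,y)\mapsto\big(\operatorname{prox}_{\mu g}(x,y),\,(\mathrm{Id}-\operatorname{prox}_{\mu g})(x,y)\big)=(x-\mu p,\ \mu u,\ \mu p,\ y-\mu u)$$

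is nonexpansive. This gives the Lipschitz bound.

(ii): The function $k^\mu(x,\cdot)$ is an infimum of affine functions. Moreover, $k^\mu$ is the Moreau envelope of $g$ minus $\|y\|^2/(2\mu)$. Its gradient in $y$ is therefore $(y-\mu u)/\mu-y/\mu=-u$.

(iii): For $y=x$, the objective is at least $\mu\|p-u\|^2/2$, and it vanishes at $p=u={}^\mu Ax$.

(iv): Use the representations $f(x+s,u)-\langle s\mid u\rangle$ and $\sigma f(x,u/\sigma)$. □

**Example 2.2** In each case below, the Fenchel–Young inequality shows that $f$ is a representation. We write $(p,u)=R^\mu(x,y)$, $x'=x-\mu p$, and $y'=y-\mu u$.

(i) *Saddle operators.* Let $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ and $h\in\Gamma_0(\mathcal H)$, and define $A$ by

$$(u_1,u_2)\in A(x_1,x_2)\quad\Leftrightarrow\quad(u_1,x_2)\in\partial h(x_1,u_2).\tag{2.1}$$

These are the operators $\partial_1K\times\partial_2(-K)$ of closed proper convex–concave functions $K$ [20]. Take $f(x,u)=h(x_1,u_2)+h^*(u_1,x_2)$. Lemma 2.1(i) reads $(p_1,u_2)\in A(x_1',y_2')$ and $(u_1,p_2)\in A(y_1',x_2')$, that is,

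$$(p_1,u_2)={}^\mu A(x_1,y_2)\quad\text{and}\quad(u_1,p_2)={}^\mu A(y_1,x_2).$$

In (1.1), the decomposition of $\mathcal H$ may depend on $i$.

(ii) *Subdifferentials.* With $\mathcal H_2=\{0\}$ in (i), we get $A=\partial h$ and $R^\mu(x,y)=({}^\mu Ax,{}^\mu Ay)$.

(iii) *Bounded linear monotone operators.* Write $A=Q+S$, with $Q$ self-adjoint and $S$ skew. Set $q(x)=\langle x\mid Qx\rangle/2$ and $f(x,u)=q(x)+q^*(u-Sx)$. Lemma 2.1(i) reads $p=Qx'+Sy'$ and $u=Sx'+Qy'$, that is,

$$p+u={}^\mu A(x+y)\quad\text{and}\quad p-u={}^\mu(A^*)(x-y).$$

For the rest of this section, Assumption 1.1 holds and $\mu\in\left]0,1\right]$. We consider the balanced form of (1.4),

$$0\in Fx+Bx,\quad\text{where}\quad F=\frac1m\sum_{i=1}^m{}^\mu A_i+\mu\,\mathrm{Id}.\tag{2.2}$$

Set $\bar J=m^{-1}\sum_iJ_{\mu A_i}$. Define the forward–backward step $\mathsf{FB}(x)=(x^+,v^+)$ by

$$x^+=J_{\mu(B+\mu\mathrm{Id})}\bar Jx,\qquad v^+=\mu^{-1}(\bar Jx-x^+)-\mu x^+.$$

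**Lemma 2.3** *The inclusion* (2.2) *has a unique solution $x^*$. For every $x\in\mathcal H$, we have $v^+\in Bx^+$ and*

$$\|x^+-x^*\|\leq\frac{\|x-x^*\|}{1+\mu^2},\qquad\|Fx^++v^+\|\leq\frac2\mu\|x-x^*\|.$$

*Proof.* The inclusion $v^+\in Bx^+$ is the definition of $x^+$. Since $\bar J$ is nonexpansive, $x\mapsto x^+$ is a contraction with constant $(1+\mu^2)^{-1}$. Its fixed points are the solutions of (2.2). Finally, $Fx^++v^+=(\bar Jx-\bar Jx^+)/\mu$. □

Set $\boldsymbol z^*=(x^*,\boldsymbol u^*)$, where $u_i^*={}^\mu A_ix^*$. Then

$$-\mu\boldsymbol z^*\in M\boldsymbol z^*.\tag{2.3}$$

We shall use Nesterov's estimate, whose proof is valid in any Hilbert space.

**Lemma 2.4** [18, Section 2.2.1] *Let $g$ be $\mu$-strongly convex, with an $L$-Lipschitz gradient and minimizer $\hat y$. Let $w_0=y_0$ and*

$$y_{n+1}=w_n-\frac1L\nabla g(w_n),\qquad w_{n+1}=y_{n+1}+\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}(y_{n+1}-y_n).$$

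*Then $\|y_n-\hat y\|^2\leq(1+L/\mu)\big(1-\sqrt{\mu/L}\big)^n\|y_0-\hat y\|^2$.*

We now define the merit function. For $(x,v)\in\mathcal H\times\mathcal H$, set

$$L_{x,v}(y)=\frac1m\sum_{i=1}^mk_i^\mu(x,y)+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2-\langle v\mid y\rangle.\tag{2.4}$$

By Lemma 2.1, $-L_{x,v}$ is $\mu$-strongly convex and has the $(2/\mu)$-Lipschitz gradient

$$-\nabla L_{x,v}(y)=\bar u+v+\mu y,\quad\text{where}\quad(p_i,u_i)=R_i^\mu(x,y).\tag{2.5}$$

Let $\hat y$ be the maximizer of $L_{x,v}$, and let $(\hat p_i,\hat u_i)=R_i^\mu(x,\hat y)$. We call $\boldsymbol a=(\hat y,\hat{\boldsymbol p})\in\mathcal K$ the *anchor* of $(x,v)$. Let $f_B$ be the Fitzpatrick function of $B$, and set

$$\Gamma(x,v)=f_B(x,v)+L_{x,v}(\hat y).\tag{2.6}$$

The functions $f_B$ and $\Gamma$ appear only in the analysis.

**Theorem 2.5** *Let $(x,v)\in\mathcal H\times\mathcal H$, with anchor $\boldsymbol a=(\hat y,\hat{\boldsymbol p})$. Then the following hold.*

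(i) *If $v\in Bx$, then $\Gamma(x,v)\leq\|Fx+v\|^2/(2\mu)$.*

(ii) *Each of $\|x-\hat y\|^2$, $\|x-x^*\|^2$, and $\|\boldsymbol a-\boldsymbol z^*\|^2$ is at most $2\Gamma(x,v)/\mu$.*

(iii) *Let $\theta\in\left]0,1\right[$. Let $\boldsymbol z'=(x',\boldsymbol u')$, $\boldsymbol a'=(y',\boldsymbol p')$, and $v'$ satisfy*

$$v'\in Bx',\qquad u_i'\in A_i(x'-\mu p_i')\ \ (1\leq i\leq m),\qquad\bar u'+v'+\mu y'=0.\tag{2.7}$$

*Then*

$$\Gamma\big((1-\theta)(x,v)+\theta(x',v')\big)\leq(1-\theta)\Gamma(x,v)+\frac\mu2\big\|\boldsymbol z'-(1-\theta)\boldsymbol a-\theta\boldsymbol a'\big\|^2.\tag{2.8}$$

*Proof.* Let $E$ be the vector space of tuples $\omega=(x,v,\boldsymbol u,y,\boldsymbol p)$ such that $\bar u+v+\mu y=0$. On $E$, define

$$\Phi(\omega)=f_B(x,v)+\frac1m\sum_{i=1}^mf_i(x-\mu p_i,u_i)+\frac\mu2\|(x,\boldsymbol u)\|^2+\frac\mu2\|(y,\boldsymbol p)\|^2.$$

For $\omega\in E$ and $w\in\mathcal H$, the definition of $k_i^\mu$ as a minimum gives

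$$f_B(x,v)+L_{x,v}(w)\leq\Phi(\omega)-\frac\mu2\|y-w\|^2.$$

By (2.5), the tuple $\hat\omega=(x,v,\hat{\boldsymbol u},\hat y,\hat{\boldsymbol p})$ belongs to $E$, and equality holds for $\omega=\hat\omega$ and $w=\hat y$. Therefore

$$\Gamma(x,v)=\Phi(\hat\omega)=\min\big\{\Phi(\omega)\mid\omega\in E\text{ has first components }(x,v)\big\}.\tag{2.9}$$

Next, let $\omega'=(x',v',\boldsymbol u',y',\boldsymbol p')$ satisfy (2.7). All the representations are then evaluated on graphs. Hence the first two terms of $\Phi(\omega')$ add up to

$$\langle x'\mid v'+\bar u'\rangle-\frac\mu m\sum_{i=1}^m\langle p_i'\mid u_i'\rangle=-\mu\langle\boldsymbol z'\mid\boldsymbol a'\rangle,$$

and so

$$\Phi(\omega')=\frac\mu2\|\boldsymbol z'-\boldsymbol a'\|^2.\tag{2.10}$$

(i): By Lemma 2.1(iii), $L_{x,v}(x)=-\langle x\mid v\rangle$ and $\nabla L_{x,v}(x)=-(Fx+v)$. Strong concavity yields

$$\frac\mu2\|x-\hat y\|^2\leq L_{x,v}(\hat y)+\langle x\mid v\rangle\leq\frac1{2\mu}\|Fx+v\|^2.\tag{2.11}$$

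If $v\in Bx$, the middle term is $\Gamma(x,v)$.

(ii): We may assume that $\Gamma(x,v)<+\infty$. The first bound follows from (2.11), since $f_B(x,v)\geq\langle x\mid v\rangle$. In particular, $\Phi\geq0$ on $E$. By (2.10), $\Phi$ vanishes at $\omega^*=(x^*,-Fx^*,\boldsymbol u^*,x^*,\boldsymbol u^*)$. For $t\in\left]0,1\right[$, the convexity of the representations gives

$$0\leq\Phi\big(t\hat\omega+(1-t)\omega^*\big)\leq t\,\Gamma(x,v)-\frac\mu2t(1-t)\big(\|x-x^*\|^2+\|\boldsymbol a-\boldsymbol z^*\|^2\big).$$

Divide by $t$ and let $t\downarrow0$.

(iii): By (2.9) and (2.10), the left-hand side of (2.8) is at most

$$\Phi\big((1-\theta)\hat\omega+\theta\omega'\big)\leq(1-\theta)\Gamma(x,v)+\frac{\mu\theta}2\Big(\|\boldsymbol z'-\boldsymbol a'\|^2-(1-\theta)\|\boldsymbol a-\boldsymbol a'\|^2\Big).$$

Set $\boldsymbol e=\boldsymbol z'-(1-\theta)\boldsymbol a-\theta\boldsymbol a'$. Then $\boldsymbol z'-\boldsymbol a'=(1-\theta)(\boldsymbol a-\boldsymbol a')+\theta(\boldsymbol e/\theta)$. By convexity of the squared norm,

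$$\|\boldsymbol z'-\boldsymbol a'\|^2\leq(1-\theta)\|\boldsymbol a-\boldsymbol a'\|^2+\|\boldsymbol e\|^2/\theta,$$

and (2.8) follows. □

The last term in (2.8) vanishes when $\boldsymbol z'$ is a proximal step for $M+\mu\mathrm{Id}$ from $\boldsymbol a$, with a suitable step size. The next anchor is determined by the new pair $(x,v)$ alone, so the multipliers produced by that step can be discarded.

## 3 Computing the curve in bounded memory

**Algorithm 3.1** Fix $b>1$ and numbers $1\geq\mu_1>\dots>\mu_d$ with $\mu_{l-1}=b\mu_l$. The procedure $\mathsf S_l$ treats (2.2) with $\mu=\mu_l$. Its inputs are operators satisfying Assumption 1.1, a point $x^{\rm in}$, and a tolerance $\delta\in\left]0,1\right[$.

*The procedure $\mathsf S_1$.* Starting from $x^{\rm in}$, perform $1+\lceil2\mu^{-2}\log(2/(\mu^2\delta))\rceil$ forward–backward steps. Return the last pair.

*The procedure $\mathsf S_l$, $l\geq2$.* Set $\nu=\mu_{l-1}$, $\theta=\mu/\nu=1/b$, and $\tau=\mu^2/8$.

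1. Set $(x,v)=\mathsf{FB}(x^{\rm in})$.

2. Repeat the following $n=\lceil4b\log(4/(\mu^4\delta))\rceil$ times.

   (a) Apply $\lceil3\mu^{-1}\log(2/(\mu\tau))\rceil$ steps of the scheme of Lemma 2.4 to $-L_{x,v}$, starting from $x$, with $L=2/\mu$. Call the result $y$.

   (b) Let $p_i$ denote the first component of $R_i^\mu(x,y)$; these vectors are not stored. Run $\mathsf S_{l-1}$ on
   $$A_i'=A_i\big(\cdot+(\nu-\mu)p_i\big),\qquad B'=B-(\nu-\mu)y,\tag{3.1}$$
   with the representations of Lemma 2.1(iv), starting point $x$, and tolerance $\tau$. Call its output $(x',w')$.

   (c) Set $v'=w'+(\nu-\mu)y$, and replace $(x,v)$ by $(1-\theta)(x,v)+\theta(x',v')$.

3. Return $\mathsf{FB}(x)$.

**Theorem 3.2** *Suppose that Assumption* 1.1 *holds. Let $d\geq1$ be an integer, let $\varepsilon,\phi,\delta\in\left]0,1\right[$, and let $x^*$ be the solution of* (1.4)*. There is a method with $3d+3$ vectors which, from any $x^{\rm in}\in\mathcal H$, computes a point $x$ such that*

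$$0\in\frac1m\sum_{i=1}^m{}^\phi A_ix+Bx+\varepsilon x+e,\qquad\|e\|\leq\delta\varepsilon\|x^{\rm in}-x^*\|.\tag{3.2}$$

*In particular, $\|x-x^*\|\leq\delta\|x^{\rm in}-x^*\|$. The number of passes is at most*

$$C^d\,\kappa^{\frac12+\frac1{2d}}\,\log^{d-1}(3\kappa)\,\log(3\kappa/\delta).\tag{3.3}$$

*Per pass, the method evaluates at most $d$ maps $R_i^\mu$ for each $i$, and at most one resolvent of $B$.*

*Proof.* Set $\sigma=\sqrt{\phi/\varepsilon}$. Since $\sigma\,{}^\phi A_i={}^{\phi/\sigma}(\sigma A_i)$, multiplication by $\sigma$ turns (1.4) into (2.2) for the operators $\sigma A_i$ and $\sigma B$, with $\mu=\kappa^{-1/2}$. By Lemma 2.1(iv), we may thus assume that $\varepsilon=\phi=\kappa^{-1/2}$. We run $\mathsf S_d$ with

$$b=\kappa^{1/(2d)}\quad\text{and}\quad\mu_l=b^{-l}.$$

*Accuracy.* We show by induction on $l$ that, for all admissible parameters and inputs, $\mathsf S_l$ returns a pair satisfying

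$$v\in Bx\quad\text{and}\quad\|Fx+v\|\leq\delta\mu r,\quad\text{where}\quad r=\|x^{\rm in}-x^*\|.\tag{3.4}$$

Here $F$, $B$, $\mu$, and $x^*$ refer to the problem passed to $\mathsf S_l$. For $l=d$ this is (3.2), and the bound on $\|x-x^*\|$ then follows from strong monotonicity.

For $l=1$, (3.4) follows from Lemma 2.3 and the inequality $\log(1+\mu^2)\geq\mu^2/2$.

Let $l\geq2$. After step 1, Lemma 2.3 and Theorem 2.5(i) give

$$\Gamma(x,v)\leq2r^2/\mu^3.\tag{3.5}$$

Consider one repetition of step 2, beginning at a pair $(x,v)$ with $\Gamma(x,v)<+\infty$. Let $\boldsymbol a=(\hat y,\hat{\boldsymbol p})$ be its anchor, and set

$$\rho=\sqrt{2\Gamma(x,v)/\mu}\quad\text{and}\quad\tilde{\boldsymbol a}=(y,\boldsymbol p).$$

By Lemma 2.4, $j$ steps in (a) multiply the distance to $\hat y$ by at most $(2/\mu)\exp(-j\mu/3)$. Theorem 2.5(ii) therefore gives $\|y-\hat y\|\leq\tau\|x-\hat y\|\leq\tau\rho$. By Lemma 2.1(i),

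$$\|\tilde{\boldsymbol a}-\boldsymbol a\|\leq2\tau\rho/\mu\leq\rho.\tag{3.6}$$

We next bound the initial error of the recursive call. Let $x^\dagger$ be the exact solution of the problem passed to $\mathsf S_{l-1}$, and let $\boldsymbol z^\dagger=(x^\dagger,({}^\nu A_i'x^\dagger)_i)$. By (3.1) and (1.6),

$$(\nu-\mu)\tilde{\boldsymbol a}-\nu\boldsymbol z^\dagger\in M\boldsymbol z^\dagger.$$

Together with (2.3), the monotonicity of $M$ yields

$$\nu\|\boldsymbol z^\dagger-\boldsymbol z^*\|^2\leq(\nu-\mu)\langle\boldsymbol z^\dagger-\boldsymbol z^*\mid\tilde{\boldsymbol a}-\boldsymbol z^*\rangle.$$

By (3.6) and Theorem 2.5(ii), it follows that $\|x^\dagger-x^*\|\leq\|\tilde{\boldsymbol a}-\boldsymbol z^*\|\leq2\rho$, and hence $\|x-x^\dagger\|\leq3\rho$.

Set $u_i'={}^\nu A_i'x'$. The induction hypothesis gives $v'\in Bx'$ and

$$\|\bar u'+\nu x'+w'\|\leq3\tau\nu\rho.\tag{3.7}$$

Define

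$$p_i'=\frac{u_i'-(1-\theta)p_i}\theta\quad\text{and}\quad y'=-\frac{\bar u'+v'}\mu.$$

Then $u_i'\in A_i\big(x'+(\nu-\mu)p_i-\nu u_i'\big)=A_i(x'-\mu p_i')$, so (2.7) holds. Moreover,

$$\boldsymbol z'-(1-\theta)\tilde{\boldsymbol a}-\theta\boldsymbol a'=\Big(\frac{\bar u'+\nu x'+w'}\nu,\ \boldsymbol 0\Big).$$

By (3.6) and (3.7), the norm in (2.8) is at most $3\tau\rho+2\tau\rho/\mu\leq5\mu\rho/8$. Since $\mu^2\leq\mu\leq\theta$, Theorem 2.5(iii) shows that the new pair $(x^{\rm new},v^{\rm new})$ satisfies

$$\Gamma(x^{\rm new},v^{\rm new})\leq\Big(1-\theta+\frac{25}{64}\mu^2\Big)\Gamma(x,v)\leq\Big(1-\frac1{2b}\Big)\Gamma(x,v).\tag{3.8}$$

After $n$ repetitions, (3.5), (3.8), and Theorem 2.5(ii) give

$$\|x-x^*\|\leq2\mu^{-2}\exp\big(-n/(4b)\big)\,r\leq\delta\mu^2r/2.$$

Lemma 2.3, applied to step 3, now yields (3.4).

*Storage.* While level $l$ is active, each level $j\in\{l+1,\dots,d\}$ is suspended in step 2(b) and keeps three vectors $(x_j,v_j,y_j)$. In terms of the original data, the operators seen at level $l$ are

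$$A_i(\cdot+s_{i,l})\quad\text{and}\quad B-\sum_{j>l}(\mu_{j-1}-\mu_j)y_j.$$

By Lemma 2.1(iv), the translations are given by $s_{i,d}=0$ and

$$(p,u)=R_i^{\mu_j}(x_j+s_{i,j},\,y_j+s_{i,j}),\qquad s_{i,j-1}=s_{i,j}+(\mu_{j-1}-\mu_j)p.\tag{3.9}$$

By (2.5) and Lemma 2.1(iii), a gradient step or a forward–backward step needs only the average over $i$ of one evaluation of a translated map $R_i^{\mu_l}$. On visiting $i$, we recompute $s_{i,l}$ from (3.9), perform this evaluation, and add the result to an accumulator. This takes $d-l+1\leq d$ calls and three scratch vectors, which are reused for the next index.

Counting the accumulator, the active level needs three further vectors if $l=1$, and five if $l\geq2$. Altogether, at most $3d+3$ vectors are in use.

*Number of passes.* Let $N_l(\delta)$ be the number of passes made by $\mathsf S_l$, and let $\lambda=\log(3\kappa)$. Since $\tau\geq1/(8\kappa)$ at every level, we have $N_1(\delta)\leq Cb^2\log(3\kappa/\delta)$ and

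$$N_l(\delta)\leq Cb\log(3\kappa/\delta)\Big(b^l\lambda+N_{l-1}\big(1/(8\kappa)\big)\Big).$$

By induction, after enlarging $C$, we get $N_l(\delta)\leq C^lb^{l+1}\lambda^{l-1}\log(3\kappa/\delta)$. For $l=d$, this is (3.3). □

Part (i) of the next proposition shows that the limiting exponent $1/2$ is optimal. It adapts the chain construction of [3, 18, 25]. Part (ii) shows that accelerating the perturbed operator as a black box cannot give Theorem 3.2.

**Proposition 3.3** *Let $\mathcal H=\ell^2$, $B=0$, and $\varepsilon,\phi\in\left]0,1\right[$. Consider methods with any number of registers, all initially zero.*

(i) *There are normal cone operators $A_1$ and $A_2$, represented as in Example* 2.2(ii)*, such that every register $x$ satisfies $\|x-x^*\|\geq\exp(-4N/\sqrt\kappa)\|x^*\|>0$ after $N$ passes.*

(ii) *There is an instance in which $G=m^{-1}\sum_i{}^\phi A_i$ is a saddle operator with the following property. Every point $x$ obtained from $N$ evaluations of $G$, linear combinations, and projections onto $\mathcal H_1$ and $\mathcal H_2$ satisfies $\|x-x^*\|\geq(1+2/\kappa)^{-N-1}\|x^*\|>0$.*

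*Proof.* (i): Let $A_i=N_{C_i}$, where

$$C_1=\{\xi\mid\xi_1=1,\ \xi_2=\xi_3,\ \xi_4=\xi_5,\dots\},\qquad C_2=\{\xi\mid\xi_1=\xi_2,\ \xi_3=\xi_4,\dots\}.\tag{3.10}$$

Since ${}^\mu A_i=(\mathrm{Id}-P_{C_i})/\mu$, all registers are supported in the first $2N$ coordinates after $N$ passes. The solution $x^*=(\xi_k)$ is nonzero and satisfies $\xi_{k-1}+\xi_{k+1}=(2+4/\kappa)\xi_k$ for $k\geq2$. Hence $\xi_k=\xi_1\exp(-(k-1)t)$, where $\sinh(t/2)=\kappa^{-1/2}$. The claim follows because $t\leq2\kappa^{-1/2}$.

(ii): Let $(\mathrm e_k)$ be the canonical basis. Let $S_1$ exchange the coordinates $(1,2),(3,4),\dots$, and let $S_2$ fix the first coordinate and exchange $(2,3),(4,5),\dots$. Set

$$U=S_1S_2\quad\text{and}\quad G=(\mathrm{Id}-U)/(2\phi)-\mathrm e_1.$$

The map $\mathrm{Id}-\phi G$ is firmly nonexpansive. Hence $G={}^\phi A$ for a maximal monotone operator $A$, and we take $A_i=A$. Since $S_1-S_2$ is self-adjoint, $S_1G$ is a gradient. Thus $G$ is a saddle operator for the eigenspaces $\mathcal H_1$ and $\mathcal H_2$ of $S_1$.

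After $N$ evaluations, $x$ is supported in the first $2N$ coordinates. On the other hand,

$$x^*=2\phi\sum_{k\geq0}(1+2/\kappa)^{-k-1}U^k\mathrm e_1,$$

and $U^k\mathrm e_1=\mathrm e_{2k}$ for $k\geq1$. This gives the bound. □

For large $m$, it is also natural to count individual calls. Point-SAGA [7] and its extensions to saddle problems and monotone inclusions [14, 22] reduce this count by sampling, at the price of a table of $m$ vectors. Already for convex minimization, the optimal order is $m+\sqrt{m\kappa}$, up to logarithms [25]. This order can also be approached in bounded memory.

**Theorem 3.4** *In the setting of Theorem* 3.2*, let $\pi\in\left]0,1\right[$. There is a randomized method with at most $3d+C$ vectors whose output satisfies* (3.2) *with probability at least $1-\pi$. Its expected number of calls to the maps $R_i^\mu$ and to resolvents of $B$ is at most*

$$C_d\,m\Big(1+\frac\kappa m\Big)^{\frac12+\frac1{2d}}\log^d\Big(\frac{3m\kappa}{\delta\pi}\Big),$$

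*where $C_d$ depends only on $d$.*

*Proof.* Rescale as before. We replace two subroutines by randomized ones, each with a prescribed failure probability $\pi'$.

In step 2(a), we use Katyusha [1, Theorem 2.1]. For an average of $m$ convex functions with $L$-Lipschitz gradients plus a $\mu$-strongly convex quadratic, it reduces the expected optimality gap by a factor $t\leq1/2$ in $O((m+\sqrt{mL/\mu})\log(1/t))$ gradient evaluations. It stores a bounded number of vectors. Here the functions are $-k_i^\mu(x,\cdot)$ and $L=1/\mu$. By Markov's inequality, $O((m+\sqrt m/\mu)\log(2/(\mu\pi')))$ evaluations give $\|y-\hat y\|\leq\tau\|x-\hat y\|$ with probability at least $1-\pi'$.

In $\mathsf S_1$, we use loopless variance reduction [12]. Set $G_i={}^\mu A_i$, $G=m^{-1}\sum_iG_i$, and $\eta=\mu/3$. Start from $x=w=x^{\rm in}$. At each step, draw $i$ uniformly and set

$$x^+=J_{\eta(B+\mu\mathrm{Id})}(x-\eta g),\qquad g=G_ix-G_iw+Gw.$$

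Set $w^+=x$ with probability $1/m$, and $w^+=w$ otherwise. The vector $Gw$ is stored, so a step takes three evaluations of the maps $G_i$ on average.

Let $\Theta(x)=m^{-1}\sum_i\|G_ix-G_ix^*\|^2$. Then

$$\langle x-x^*\mid Gx-Gx^*\rangle\geq\mu\Theta(x)\quad\text{and}\quad\mathbb E\|g-Gx^*\|^2\leq2\Theta(x)+2\Theta(w).$$

Since $\mathbb Eg=Gx$, it follows that

$$(1+\eta\mu)^2\,\mathbb E\|x^+-x^*\|^2\leq\|x-x^*\|^2-4\eta^2\Theta(x)+2\eta^2\Theta(w).$$

Therefore $\Psi=(1+\eta\mu)^2\|x-x^*\|^2+4m\eta^2\Theta(w)$ satisfies

$$\mathbb E\Psi^+\leq\max\Big\{(1+\mu^2/3)^{-2},\,1-\frac1{2m}\Big\}\Psi.$$

Initially $\Psi\leq(m+2)r^2$. Hence $O((m+\mu^{-2})\log(3m/(\mu\delta\pi')))$ steps, followed by one step $\mathsf{FB}$, give (3.4) with probability at least $1-\pi'$.

If $\kappa\leq m$, this version of $\mathsf S_1$ proves the theorem. Otherwise, take

$$b=(\kappa/m)^{1/(2d)}\quad\text{and}\quad\mu_l=m^{-1/2}b^{-l}.$$

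The number of randomized subroutine runs is deterministic and at most $C_d\kappa\log^d(3\kappa/\delta)$. Let $\pi'$ be $\pi$ divided by this number. With probability at least $1-\pi$, all runs succeed, and the proof of (3.4) applies unchanged.

Apart from one logarithm, level 1 costs $O(mb^2)$ evaluations, and step 2(a) at level $l$ costs $O(mb^l)$. Each level $l\geq2$ contributes a factor $b$ and another logarithm, and each evaluation takes at most $d$ calls. The total is of order $mb^{d+1}$, with $d$ logarithms. □

## 4 The unperturbed problem

We measure the accuracy of $x$ in (1.1) by the Kuhn–Tucker residual

$$\operatorname{res}(x)=\inf\bigg\{\Big(\frac1m\sum_{i=1}^m\|x-x_i\|^2+\|\bar u+v\|^2\Big)^{1/2}\ \bigg|\ (x_i,u_i)\in\operatorname{gr}A_i,\ v\in Bx\bigg\}.$$

The first result needs no qualification condition.

**Theorem 4.1** *Suppose that Assumption* 1.1 *holds and that $\operatorname{zer}T\neq\varnothing$. Let $\boldsymbol z^\circ=(x^\circ,\boldsymbol u^\circ)$ be the zero of $M$ of least norm. For $k\geq1$, let $x_k$ be the output of the method of Theorem* 3.2 *with $\varepsilon=\phi=\delta=2^{-k}$ and $x^{\rm in}=0$. Then*

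$$x_k\to x^\circ\in\operatorname{zer}T\quad\text{and}\quad\operatorname{res}(x_k)\leq4\cdot2^{-k}\|\boldsymbol z^\circ\|.$$

*The whole computation uses $3d+3$ vectors. For $N$ larger than a constant depending only on $d$, the last point output within $N$ passes has residual at most*

$$C_d\|\boldsymbol z^\circ\|\,N^{-d/(d+1)}\log^dN.\tag{4.1}$$

*Proof.* The first components of the zeros of $M$ are exactly the zeros of $T$, so $\boldsymbol z^\circ$ exists. Let $\mu=2^{-k}$, and let $\boldsymbol z_k^*=(x_k^*,\boldsymbol u_k^*)$ be the corresponding point in (2.3). Monotonicity gives $\|\boldsymbol z_k^*\|\leq\|\boldsymbol z^\circ\|$. By Bruck's theorem [5], the zero of $M+\mu\mathrm{Id}$ converges strongly to $\boldsymbol z^\circ$ as $\mu\downarrow0$. Since $\|x_k-x_k^*\|\leq\mu\|\boldsymbol z^\circ\|$, we get $x_k\to x^\circ$.

Set $u_i={}^\mu A_ix_k$, and use the graph points $(x_k-\mu u_i,u_i)$ in the definition of the residual. We have

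$$\|\boldsymbol u\|\leq\|\boldsymbol u_k^*\|+\|x_k-x_k^*\|/\mu\leq2\|\boldsymbol z^\circ\|.$$

By (3.2), some $v\in Bx_k$ satisfies $\|\bar u+v\|\leq\mu\|x_k\|+\|e\|\leq3\mu\|\boldsymbol z^\circ\|$. This proves the residual bound.

Finally, by (3.3), the first $k$ runs take $O(2^{k(1+1/d)}k^d)$ passes, which gives (4.1). □

**Remark 4.2** No amount of memory gives a worst-case order better than $1/N$. Consider the sets (3.10) in $\mathbb R^n$, with $n=2N+2$. Their only common point is $(1,\dots,1)$, so $\|\boldsymbol z^\circ\|=\sqrt n$. After $N$ passes from zero, every register $x=(\xi_k)$ has $\xi_n=0$. By Cauchy–Schwarz,

$$\operatorname{res}(x)^2\geq\frac14\Big((1-\xi_1)^2+\sum_{k<n}(\xi_k-\xi_{k+1})^2\Big)\geq\frac1{4n}.$$

Thus $\operatorname{res}(x)\geq\|\boldsymbol z^\circ\|/(4N+4)$.

We turn to the selection problem (1.3). The following auxiliary lemma is a variant of [6, Theorems 3.1 and 4.2] without their interiority or angle conditions. For $m=1$ and $V=\mathrm{Id}$, its convergence statement is the one announced by Moudafi [17] and discussed in [6, Remark 3.5].

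**Lemma 4.3** *Suppose that Assumption* 1.1(i) *holds and that $T$ is maximal monotone and has a zero. Let $V$ be maximal monotone, $1$-strongly monotone, and bounded on bounded sets. Let $x_0$ be the solution of* (1.3)*. Let $x_k$ solve* (1.2) *with data $(\varepsilon_k,\phi_k,e_k)$ such that $\varepsilon_k\to0$ and $(\phi_k+\|e_k\|)/\varepsilon_k\to0$. Then $x_k\to x_0$ and $\operatorname{res}(x_k)=O(\varepsilon_k)$.*

*Proof.* The point $x_0$ exists and is unique by [6, Lemma 2.2]. Write (1.2) as

$$0=\bar u_k+b_k+\varepsilon_kv_k+e_k,\quad\text{where}\quad\boldsymbol u_k=({}^{\phi_k}A_ix_k)_i,\quad b_k\in Bx_k,\quad v_k\in Vx_k.$$

Let $(x',s)\in\operatorname{gr}T$, say $s=\bar u'+b'$ with $u_i'\in A_ix'$ and $b'\in Bx'$. The monotonicity of the operators $A_i$ and $B$ gives

$$\langle x_k-x'\mid s+\varepsilon_kv_k+e_k\rangle\leq-\phi_k\langle\boldsymbol u_k\mid\boldsymbol u_k-\boldsymbol u'\rangle\leq\frac{\phi_k}2\big(\|\boldsymbol u'\|^2-\|\boldsymbol u_k\|^2\big).\tag{4.2}$$

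Choose $v_0\in Vx_0$ with $-v_0\in N_{\operatorname{zer}T}\,x_0$. Taking $(x',s)=(x_0,0)$ and using the strong monotonicity of $V$, we get

$$\|x_k-x_0\|^2+\frac{\phi_k}{2\varepsilon_k}\|\boldsymbol u_k\|^2\leq\frac{\phi_k}{2\varepsilon_k}\|\boldsymbol u'\|^2-\Big\langle x_k-x_0\ \Big|\ v_0+\frac{e_k}{\varepsilon_k}\Big\rangle.\tag{4.3}$$

Hence $(x_k)$, $(v_k)$, and $(\phi_k\|\boldsymbol u_k\|^2/\varepsilon_k)$ are bounded. It follows that $\phi_k\|\boldsymbol u_k\|$ and $\|\bar u_k+b_k\|$ are $O(\varepsilon_k)$, which is the residual bound.

By (4.2), every weak cluster point $x$ of $(x_k)$ satisfies $\langle x-x'\mid s\rangle\leq0$ for all $(x',s)\in\operatorname{gr}T$. By maximality, $x\in\operatorname{zer}T$, and so $\langle x-x_0\mid v_0\rangle\geq0$. Now (4.3) gives $x_k\to x_0$. □

**Corollary 4.4** *Suppose that Assumption* 1.1 *holds, and let $T$ and $V$ be as in Lemma* 4.3*. Suppose that the resolvents of $B+\varepsilon V$ are available in place of those of $B$. Then, for every $d\geq1$, a method with $3d+3$ vectors produces a sequence that converges strongly to the solution of* (1.3)*. Its residual after $N$ passes is $O(N^{-d/(d+1)}\log^{d+1}N)$.*

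*Proof.* We have $\operatorname{dom}V=\mathcal H$ by [6, (2.2)], so $B+\varepsilon(V-\mathrm{Id})$ is maximal monotone. Apply Theorem 3.2 with this operator in place of $B$, and with

$$\varepsilon=\delta=2^{-k},\qquad\phi=2^{-k}/k,\qquad x^{\rm in}=0.$$

Since $\mu_l\geq\mu_d$, the forward–backward steps require only resolvents of positive multiples of $B+\varepsilon V$.

By Lemma 4.3 with zero errors, the exact solutions are bounded. Hence (3.2) gives $\|e_k\|/\varepsilon_k\to0$, and Lemma 4.3 applies to the outputs. The first $k$ runs take $O(2^{k(1+1/d)}k^{d+1})$ passes. □

The last corollary concerns convex programs whose blocks are linked both by a common variable and by a common constraint.

**Corollary 4.5** *Let $h_1,\dots,h_m\in\Gamma_0(\mathcal H_1\oplus\mathcal H_2)$, and consider the problem*

$$\text{minimize}\quad\sum_{i=1}^mh_i(\xi,\eta_i)\quad\text{subject to}\quad\sum_{i=1}^m\eta_i=0.$$

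*Suppose that its Kuhn–Tucker conditions*

$$(\sigma_i,\lambda)\in\partial h_i(\xi,\eta_i)\ \ (1\leq i\leq m),\qquad\sum_{i=1}^m\sigma_i=0,\qquad\sum_{i=1}^m\eta_i=0$$

*have a solution. Then, for every $d\geq1$, a method with $3d+3$ vectors of $\mathcal H_1\oplus\mathcal H_2$ converges strongly to the part $(\xi,\lambda)$ of such a solution, with the residual bound* (4.1)*. It accesses the data only through the resolvents of the saddle operators* (2.1) *of the functions $h_i$.*

*Proof.* These pairs $(\xi,\lambda)$ are the zeros of the sum of the saddle operators. Apply Theorem 4.1 with $B=0$, and use Example 2.2(i). □

**Remark 4.6** Two questions remain open. We do not know whether Theorem 3.2 holds when arbitrary operators $A_i$ are accessible only through their resolvents. Nor do we know whether a loss of order $1/d$ in the exponent is necessary with $O(d)$ vectors.
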